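# Best constants in the curse of smoothness for ODE solutions: hyperbolic secant mixtures and a nonlinear Bernstein inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spline, kernel and local polynomial fits of ODE solutions are calibrated by bounds on the derivatives of the solution. When the derivatives of $f$ are bounded by $1$, Zhu and Mirzaei bound $|y^{(k+1)}|$ by $k!$ for $y'=f(y)$ and by $2^kk!$ for $y'=f(x,y)$. The first bound is attained, but only at the edge of the domain of $f$. We ask which equation is the worst one away from the edge, and show that: (1) if all derivatives of $f$ are bounded by $1$ on $\mathbb R$, every increasing solution of $y'=f(y)$ is a positive mixture of solutions of the single equation $y'=\cos y$; (2) the best bound on $|y^{(k+1)}|$ is then $\sup|\operatorname{sech}^{(k)}|\sim2(2/\pi)^{k+1}k!$ for every $k$, which is an Euler number when $k$ is even; (3) for all large $k$, the same constant is exact at a fixed distance from the edge of a bounded domain, and the worst nonautonomous equation there is $y'=\cos(x+y)$, whose constant is $2\,k!$ for even $k$; (4) if only $\beta+1$ derivatives of $f$ are bounded, the constants in (3) grow by a factor of at most $1+e^{-c\beta}$.

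## 1 Introduction

Ordinary differential equations (ODEs) are used to model growth, diffusion and contagion, and their solutions are usually observed with error:
$$Y_i=y(x_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$
A closed form for $y$ is rarely available, so it is common to fit the data with splines, kernels or local polynomials (see, e.g., [5]). The bias of such a fit depends on the higher derivatives of $y$, whereas the modeller's prior knowledge concerns the right-hand side $f$.

Zhu and Mirzaei [11, Lemmas 3.1 and 3.2] connect the two. If the derivatives of $f$ up to order $\beta+1$ are bounded by $1$, they prove for $k\le\beta+1$ that
$$|y^{(k+1)}|\le k!\ \text{ when }y'=f(y),\qquad |y^{(k+1)}|\le 2^kk!\ \text{ when }y'=f(x,y).\tag{2}$$
They call this growth a curse of smoothness, and they base covering number bounds and a kernel estimator on it. They leave the best nonautonomous constant undetermined. For the autonomous bound they give the example $f(y)=e^{-y-1/2}$ on $[-\frac12,\frac12]$, which attains $k!$.

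The example attains $k!$ only at the endpoint $y=-\frac12$, just beyond which it violates the hypothesis. This cannot be avoided: equality needs $|f|=|f'|=1$ at the same point, which is impossible in the interior. Trajectories, however, are normally observed inside the region where the model is assumed to hold. This suggests two questions.

- ***(Question 1)*** *Away from the edge of the domain of $f$, which equation has the solutions with the largest derivatives, and how large are they?*
- ***(Question 2)*** *Is one equation the worst case for all derivatives and all linear fitting methods at once?*

For autonomous equations with all derivatives of $f$ bounded by $1$ on the real line, we answer both.

- ***(Theorem 2.1)*** *The derivative of every increasing solution is a positive mixture of translates of $\operatorname{sech}$. These translates are the derivatives of the increasing solutions of $y'=\cos y$.*
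- ***(Theorem 2.2)*** *For every $k\ge1$ we have $|y^{(k+1)}|\le\sup|\operatorname{sech}^{(k)}|$, with equality only for $f(y)=\cos(y+\theta)$.*
- ***(Corollary 2.1)*** *Relative to the rise of the solution, the worst bias of any linear smoother that reproduces constants is its worst bias on $y'=\cos y$.*

We then return to the setting of (2), with a bounded domain, a finite degree of smoothness, and both types of equation.

- ***(Theorems 3.1–3.2)*** *At distance $3\pi$ from the edge and for all large $k$, the worst equations are $y'=\cos y$ and $y'=\cos(x+y)$, up to symmetries. This is exact for $\beta=\infty$ and holds up to a factor $1+e^{-c\beta}$ for finite $\beta$. Hence the best replacements for the two bounds in (2) are $(2+o(1))(2/\pi)^{k+1}k!$ and $(2+o(1))\,k!$.*

The bounds (2) come from expanding $y^{(k+1)}$ in derivatives of $f$ and bounding each term separately. Related termwise bounds are given for systems by Schötz [7, Appendix E.2] and over normed rings by Orozco [6]. Motivated by (2), Zhu [10] studies regression classes whose derivative bounds depend on the order. Termwise arguments use the hypothesis at one point only, so they cannot distinguish the interior from the edge.

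Our starting point is instead the theory of functions of exponential type [1]. There the cosine is extremal for many *linear* inequalities, notably those of Bernstein and of Duffin and Schaeffer [2, 3]. Tao [8] has localized these inequalities, with error terms, under growth conditions on a complex rectangle. Our Lemma B.1 is a local version under a different hypothesis, and it borrows the classical comparison with sinusoids. We also use the representation of positive harmonic functions in a strip [9], and keyhole contours as in singularity analysis [4]. The quantity $y^{(k+1)}=(f\frac{d}{dy})^kf$ has degree $k+1$ in $f$, and iterating Bernstein's inequality on it only returns $k!$. To our knowledge, the sharp inequality and the mixture representation are new.

## 2 Autonomous ODEs on the real line

**General notation.** We write $|h|_\infty=\sup_{\mathbb R}|h|$ and $|h|_n^2=\frac1n\sum_ih(x_i)^2$. For a multi-index $p$, the partial derivative $D^p$ has order $[p]$. The letters $c$ and $C$ stand for positive universal constants whose values may change between occurrences.

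**Definition** (smooth classes). Let $J$ be an interval or a rectangle and let $1\le m\le\infty$. The class $\mathcal S_m(J)$ consists of the real $C^m$ functions on $J$ with $|D^pf|\le1$ whenever $0\le[p]\le m$.

By Taylor's theorem, every member of $\mathcal S_\infty(J)$ extends to an entire function, which we denote by the same letter. By Bernstein's inequality, $\mathcal S_\infty(\mathbb R)$ consists exactly of the real entire functions of exponential type at most $1$ with $|f|_\infty\le1$.

**Definition** (the extremal solution). The Gudermannian function $G(x)=\int_0^x\operatorname{sech}s\,ds$ solves $G'=\cos G$. Put $G_s=G(\cdot-s)$ and $M_k=|\operatorname{sech}^{(k)}|_\infty$. Define polynomials $Q_k$ by
$$\operatorname{sech}^{(k)}(-s)=Q_k(\tanh s)\operatorname{sech}s.$$
The Euler numbers are $E_k=\operatorname{sech}^{(k)}(0)$.

A nonconstant solution of $y'=f(y)$ has a derivative that never vanishes. Reversing time replaces $f$ by $-f$, so it suffices to describe the increasing solutions.

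**Theorem 2.1** (mixture representation). *Let $f\in\mathcal S_\infty(\mathbb R)$ and let $y$ solve $y'=f(y)$ with $y'>0$.*

*(i) The solution extends holomorphically to the strip $|\operatorname{Im}z|<\pi/2$, where $y'\ne0$ and*
$$\cos\big(\arg y'(x+it)\big)\ \ge\ \cos t\,\cosh\big(\operatorname{Im}y(x+it)\big).\tag{3}$$
*In particular, $\operatorname{Re}y'>0$ in the strip.*

*(ii) There is a positive measure $\mu$ on $\mathbb R$ such that*
$$y'(x)=\int\operatorname{sech}(x-s)\,d\mu(s)\qquad\text{for all }x\in\mathbb R.\tag{4}$$

The proof is in Section A.1. For $y=G$, equality holds in (3) and the strip cannot be widened.

The idea is to read $(\arg y',\operatorname{Im}y)$ as Mercator coordinates of a point on the unit sphere. In imaginary time this point moves with speed at most $1$. It therefore needs time at least $\pi/2$ to leave the hemisphere where $\operatorname{Re}y'>0$.

**Theorem 2.2** (a nonlinear Bernstein inequality). *Let $f\in\mathcal S_\infty(\mathbb R)$, let $y$ solve $y'=f(y)$, and let $k\ge1$.*

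*(i) We have $|y^{(k+1)}(x)|\le M_k$ for all $x$. Equality holds at some $x$ if and only if $y$ is nonconstant and $f(y)=\cos(y+\theta)$ for some $\theta$.*

*(ii) We have $|y^{(k+1)}(x)|\le|y'(x)|\max_{[-1,1]}|Q_k|$, and this constant is best possible.*

*(iii) For even $k$, both constants equal $|E_k|$. As $k\to\infty$, $M_k\sim2(2/\pi)^{k+1}k!$.*

The proof is in Section A.2. The table compares the result with (2).

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| $k!$ | 1 | 2 | 6 | 24 | 120 | 720 | 3628800 |
| $M_k$ | 1/2 | 1 | ≈1.524 | 5 | ≈13.37 | 61 | 50521 |

By scaling, if $|f^{(j)}|\le A\lambda^j$ on $\mathbb R$ for all $j$, the best bound is $A(A\lambda)^kM_k$.

### 2.1 Implications for noisy function fitting

**Corollary 2.1** (one test equation suffices). *Let $\|\cdot\|$ be a continuous seminorm on $C^r[0,1]$ that vanishes on constants. For every $f\in\mathcal S_\infty(\mathbb R)$ and every solution of $y'=f(y)$,*
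$$\|y\|\le B\,|y(1)-y(0)|,\qquad B=\sup_{s\in\mathbb R}\frac{\|G_s\|}{G_s(1)-G_s(0)},$$
*and $B$ is best possible.*

The proof is in Section A.3.

**Linear smoothers.** In (1), let $x_i\in[0,1]$ and let the errors be centered and uncorrelated with variance $\sigma^2$. Let $\hat y=SY$, where the matrix $S$ reproduces constants. Local polynomials and smoothing splines with fixed tuning parameters have this form. Taking $\|h\|=|(S-I)h|_n$ gives
$$\mathbb E|\hat y-y|_n^2\le B^2\,(y(1)-y(0))^2+\frac{\sigma^2}{n}\operatorname{tr}(S^TS).$$
The best bias constant over an infinite-dimensional class of nonlinear equations is thus a supremum over one real parameter.

**Least squares.** Consider the closed convex cone in $\mathbb R^n$ generated by the constant vectors and the vectors $(G_s(x_i))_{i\le n}$. By (4), it contains all sampled nondecreasing solutions. Its generators are themselves sampled solutions, so it is the smallest closed convex cone that does. Projecting the data on it is a convex problem with no tuning parameter.

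## 3 First order ODEs on bounded domains

We now study $y'=f(x,y)$ at a given point of a trajectory. After a translation this point is the origin, so $y(0)=0$. We set $\nu=0$ in the autonomous case, where $f$ does not depend on $x$, and $\nu=1$ in the nonautonomous case.

### 3.1 What happens at the edge

The number $y^{(k+1)}(0)$ is a polynomial with nonnegative coefficients in the numbers $D^pf(0,0)$. If we only know that these lie in $[-1,1]$, it is therefore largest for $f=e^{\nu x+y}$. This is Cauchy's method of majorants. The corresponding solutions are $-\log(1-x)$ and $-\log(2-e^x)$, which give
$$k!\qquad\text{and}\qquad\sum_{j\ge1}j^k2^{-j}\sim\frac{k!}{(\log2)^{k+1}}.$$
These are the best constants when the origin is allowed to be a corner of the domain.

The influence of the edge extends some way inside. The function $e^{\nu(x-b)+y-b}$ belongs to $\mathcal S_\infty([-b,b]^2)$. Its solution has a singularity at $x=e^b$ if $\nu=0$, and at $x=\log(1+e^{2b})$ if $\nu=1$. For $b\le\frac14$ these numbers are smaller than the radii $R_\nu$ below, so the following theorems need some margin around the origin.

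### 3.2 Results in the interior

**Definition.** Let $\mathcal F_{m,\nu}$ be the set of $f\in\mathcal S_m([-3\pi,3\pi]^2)$, with $f$ independent of $x$ if $\nu=0$. Put
$$U_0=G,\quad R_0=\pi/2,\qquad U_1=2\arctan,\quad R_1=1,\qquad M_{k,\nu}=|U_\nu^{(k+1)}|_\infty.$$
We call $f$ a *cosine* if $f(x,y)=\cos(y\pm\nu x+\theta)$ for some real $\theta$.

In both cases $U_\nu'=\nu+\cos U_\nu$ and $M_{k,\nu}\sim2\,k!\,R_\nu^{-k-1}$. We have $M_{k,0}=M_k$, and differentiating $U_1'(x)=2\operatorname{Re}(1-ix)^{-1}$ gives
$$M_{k,1}=2\,k!\quad(k\text{ even}),\qquad M_{k,1}=2\,k!\cos^{k+2}\frac{\pi}{2k+4}\quad(k\text{ odd}).$$

**Theorem 3.1** (infinite smoothness). *There is a universal $k_0$ such that, for $\nu\in\{0,1\}$ and all $k\ge k_0$,*
$$\max_{f\in\mathcal F_{\infty,\nu}}|y^{(k+1)}(0)|=M_{k,\nu},$$
*and every maximizer is a cosine.*

**Theorem 3.2** (finite smoothness). *There are universal $k_1$ and $c>0$ such that, for $\nu\in\{0,1\}$ and $k_1\le k\le\beta+1$,*
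$$M_{k,\nu}\le\sup_{f\in\mathcal F_{\beta+1,\nu}}|y^{(k+1)}(0)|\le(1+e^{-c\beta})\,M_{k,\nu}.$$

The proofs are in Sections A.4 and A.5. Theorem 3.2 includes the top order $k=\beta+1$. The thresholds $k_0$ and $k_1$ rest on a compactness argument and are not explicit.

The representation (4) is not available here, so we argue by stability. Suppose that $f$ differs from a cosine by a small amount $\Delta$. Then the dominant singularity of the solution in effect moves away from the real axis by at least $c\Delta$, which reduces the derivative by a factor $1+c\Delta k$. All other changes increase it by a factor of at most $1+C\Delta\sqrt k$.

## 4 Conclusion

The factorial growth found in [11] persists away from the edge of the domain, but with exponentially smaller constants. At the edge the worst right-hand side is an exponential, and in the interior it is a cosine. For autonomous equations on the line, the cosine equation generates all solutions by mixing.

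We have not determined whether Theorem 3.1 holds for every $k\ge1$, nor the smallest margin that can replace $3\pi$. The extremal equations for systems and for higher order ODEs are also left open.

# Supplementary materials

## A Proofs for the main results

### A.1 Theorem 2.1

**Proof. Claim (i).** Lemma B.1, applied to $f^{(j)}$, gives $(f^{(j)})^2+(f^{(j+1)})^2\le1$ on $\mathbb R$ for all $j$. Hence $g=f\cos\psi+f'\sin\psi$ belongs to $\mathcal S_\infty(\mathbb R)$ for every real $\psi$. Consequently,
$$\operatorname{Re}g(u+iv)=\sum_{j\ge0}(-1)^jg^{(2j)}(u)\frac{v^{2j}}{(2j)!}\le\cosh v.$$
Maximizing over $\psi$ gives
$$(\operatorname{Re}f(w))^2+(\operatorname{Re}f'(w))^2\le\cosh^2(\operatorname{Im}w)\qquad\text{for all }w\in\mathbb C.\tag{5}$$

For real $x$, let $W(x,t)$ solve $\partial_tW=if(W)$ with $W(x,0)=y(x)$. As functions of $t$, both $\partial_xW$ and $f(W)$ solve the linear equation $\dot\xi=if'(W)\xi$ with initial value $y'(x)>0$. So they are equal and never vanish. By the Cauchy–Riemann equations, $y(x+it):=W(x,t)$ is a holomorphic continuation of $y$.

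Fix $x$. Let $v(t)=\operatorname{Im}W$, and let $\phi(t)$ be the continuous argument of $f(W)$ with $\phi(0)=0$. Then
$$\dot v=\operatorname{Re}f(W),\qquad\dot\phi=\operatorname{Re}f'(W).$$
The point
$$\mathbf p(t)=\frac{(\cos\phi,\ \sin\phi,\ \sinh v)}{\cosh v}$$
lies on the unit sphere and starts at $(1,0,0)$. By (5),
$$|\dot{\mathbf p}|^2=\frac{\dot\phi^2+\dot v^2}{\cosh^2v}\le1.$$
Its spherical distance from $(1,0,0)$ is therefore at most $|t|$. For $|t|<\pi/2$ this gives $\cos\phi/\cosh v\ge\cos t$, which is (3).

In particular, $\cosh v\le1/\cos t$. Since $|\partial_tW|=|f(W)|\le e^{|v|}$, the solution $W$ exists for all $|t|<\pi/2$.

**Claim (ii).** The function $\operatorname{Re}y'(\log\omega)$ is positive and harmonic for $\operatorname{Re}\omega>0$. By the Riesz–Herglotz theorem, it equals
$$a_+\operatorname{Re}\omega+\int_{\mathbb R}\frac{\operatorname{Re}\omega}{|\omega-ir|^2}\,dm(r)$$
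for some $a_+\ge0$ and some positive measure $m$. For $\omega=e^x$ and $r=\pm e^s$, the kernel is $\frac12e^{-s}\operatorname{sech}(x-s)$. Thus
$$y'(x)=a_+e^x+m(\{0\})\,e^{-x}+\int\operatorname{sech}(x-s)\,d\mu(s)$$
with $\mu\ge0$. The first two terms vanish because $y'\le1$ on $\mathbb R$. $\square$

### A.2 Theorem 2.2

**Proof.** We may take $x=0$ and $y'>0$. Each derivative of $\operatorname{sech}$ is bounded by a multiple of $\operatorname{sech}$, so we can differentiate (4) under the integral:
$$y^{(k+1)}(0)=\int\operatorname{sech}^{(k)}(-s)\,d\mu(s)=y'(0)\,\mathbb E\,Q_k(T).\tag{6}$$
Here $T=\tanh s$, where $s$ has the probability distribution $\operatorname{sech}s\,d\mu(s)/y'(0)$. This proves (ii), and the solutions $G_s$ show that its constant is best possible.

Differentiating the partial fraction expansion of $\operatorname{sech}$ gives, with $s=\frac\pi2\tan\vartheta$ and $n=k+1$,
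$$\operatorname{sech}^{(k)}(s)=2\,k!\Big(\frac2\pi\Big)^{n}\Big[\cos^n\vartheta\,\cos\Big(n\vartheta+\frac{k\pi}2\Big)+r\Big],\qquad|r|\le\epsilon_n:=\sum_{j\ge1}(2j+1)^{-n}.\tag{7}$$
Taking $\vartheta=0$ for even $k$ and $\vartheta=\pi/(2n)$ for odd $k$ proves the asymptotic formula in (iii).

We now prove the inequality in (i), and show in each case that equality forces $\mu$ to be a point mass.

**Even $k$.** We have $Q_{k+1}(\sin\varphi)=-\frac{d}{d\varphi}[\cos\varphi\,Q_k(\sin\varphi)]$ and $Q_2(\sin\varphi)=-\cos2\varphi$. Two steps of the recursion send $\cos j\varphi$ to
$$-\tfrac14\big[(j+1)(j+2)\cos(j+2)\varphi+2j^2\cos j\varphi+(j-1)(j-2)\cos(j-2)\varphi\big].$$
By induction, $(-1)^{k/2}Q_k(\sin\varphi)$ is a combination of $\cos2\varphi,\cos4\varphi,\dots,\cos k\varphi$ with positive coefficients. Hence $|Q_k(q)|<|Q_k(0)|=|E_k|$ for $0<|q|<1$. This completes (iii). By (6), $|y^{(k+1)}(0)|\le M_k$, and equality forces $T=0$.

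**Odd $k\ne3$.** Let $g=\pm\operatorname{sech}^{(k)}$ and $s_k$ be as in Lemma B.2. By (4),
$$\int g\,d\mu\le M_k\int\operatorname{sech}(s-s_k)\,d\mu(s)=M_k\,y'(s_k)\le M_k.$$
Since $g$ is odd, we also get $-\int g\,d\mu\le M_k\,y'(-s_k)\le M_k$. Equality forces $\mu$ to be concentrated at $s_k$ or at $-s_k$, respectively.

**The case $k=3$.** Here $Q_1(q)=q$, $Q_2(q)=2q^2-1$ and $Q_3(q)=6q^3-5q$. Taking $q^2=2/9$ shows that
$$M_3=\max_{|q|\le1}\sqrt{1-q^2}\,(5q-6q^3)>1.52.$$
The symmetry $y(x)\mapsto-y(-x)$ changes the sign of $y^{(4)}(0)$, so it suffices to bound $-y^{(4)}(0)$ from above.

Evaluate $f$ and its derivatives at $y(0)$. Put $q=f'=\mathbb ET$ and $b=\sqrt{1-q^2}$. By Lemma B.1,
$$0<f\le b,\qquad|f''|\le b,\qquad(f'')^2+(f''')^2\le1.$$

Suppose that $q\le0$. Since $\frac12(3+T)+Q_3(T)=\frac32(1+T)(2T-1)^2\ge0$, formula (6) gives $-y^{(4)}(0)\le\frac32$.

Suppose next that $q>0$. From $y^{(4)}=f^3f'''+4f^2f'f''+f(f')^3$ we get
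$$-y^{(4)}(0)\le f\,\big(b^2|f'''|+4bq|f''|-q^3\big).\tag{8}$$
If $w:=q^2\le\frac15$, the Cauchy–Schwarz inequality bounds this by $(1-w)\sqrt{1+15w}-\sqrt{w^3(1-w)}$. On $[0,\frac15]$ the first term has derivative at least $1$, and the subtracted term has derivative less than $1$. So the bound is at most its value at $w=\frac15$, which is $1.52$.

If $q^2>\frac15$, then $4q^2>b^2$ and
$$b^2|f'''|+4bq|f''|=\frac{b^2}{q}\big(q|f'''|+b|f''|\big)+\frac{b(4q^2-b^2)}{q}|f''|\le5b^2q.$$
Hence $-y^{(4)}(0)\le f\,(5q-6q^3)\le M_3$. Equality here and in (8) forces $f=b$ and $f''=-b$. In that case $\mathbb E(2T^2-1)=y'''(0)/y'(0)=q^2+ff''=2q^2-1$, so $T$ is constant.

**Equality.** If $\mu$ is a point mass, then $y'=a\operatorname{sech}(\cdot-s)$ with $a\le1$, and equality in (i) requires $a=1$. Since $G'=\cos G$, we get $f(y)=\cos(y+\theta)$ on an interval, and hence everywhere. Conversely, every nonconstant solution of $y'=\cos(y+\theta)$ equals $\pm G_s$ plus a constant. $\square$

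### A.3 Corollary 2.1

**Proof.** Replacing $y$ by $-y$ and $f$ by $-f(-\,\cdot)$ if necessary, assume that $y$ is increasing. By (4),
$$y-y(0)=\int\big(G_s-G_s(0)\big)\,d\mu(s).$$
The integral converges in $C^r[0,1]$, because the norm of the integrand is at most a multiple of $\operatorname{sech}s$. Therefore
$$\|y\|\le\int\|G_s\|\,d\mu(s)\le B\int\big(G_s(1)-G_s(0)\big)\,d\mu(s)=B\,(y(1)-y(0)).$$
Each $G_s$ is a solution, so $B$ cannot be lowered. $\square$

### A.4 Theorem 3.1

#### Preliminary

Fix $\nu$ and write $U$, $R$, $\mathcal F$ for $U_\nu$, $R_\nu$, $\mathcal F_{\infty,\nu}$. The function $U'$ is meromorphic and has no zeros. Its only poles in $|\zeta|\le2$ are simple poles at $\pm iR$, with residues $\mp i$.

Members of $\mathcal F$ satisfy $|f(z,w)|\le e^{|z|+|w|}$, so $\mathcal F$ is compact under locally uniform convergence on $\mathbb C^2$. The *reflection* $f\mapsto-f(x,-y)$ preserves $\mathcal F$ and the set of cosines, and it changes the solution $y$ into $-y$.

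Let $\Omega=\{z:|\operatorname{Re}z|<6,\ \operatorname{Im}z>0\}$. For real $\theta$, define on $\Omega^2$
$$H_\theta(z,w)=\frac{f(z,w)-\cos(\nu z+w+\theta)}{\sin(\nu z+w+\theta)}.$$
Suppose that $|\operatorname{Re}z|,|\operatorname{Re}w|\le6$ and $V=\nu|\operatorname{Im}z|+|\operatorname{Im}w|>0$. The function
$$g(s)=f\big(\operatorname{Re}z+s\nu\operatorname{Im}z/V,\ \operatorname{Re}w+s\operatorname{Im}w/V\big)$$
belongs to $\mathcal S_\infty([-\pi,\pi])$ and satisfies $g(iV)=f(z,w)$. Lemma B.1 therefore gives
$$|f(z,w)|\le\cosh V,\qquad\text{and}\qquad\operatorname{Im}H_\theta\ge0\ \text{ on }\Omega^2.\tag{9}$$
By the open mapping theorem, if $H_\theta$ vanishes at one point of $\Omega^2$, then $f=\cos(\nu x+y+\theta)$.

**Lemma A.1.** *Let $f\in\mathcal F$. The solution $y$ is holomorphic for $|\operatorname{Re}z|<2$, $|\operatorname{Im}z|<R$, and there*
$$e^{|y(z)|}\le\frac{C}{R-|\operatorname{Im}z|}.$$
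*If its radius of convergence at $0$ is exactly $R$, then $f$ or its reflection equals $\cos(\nu x+y)$.*

**Proof.** Fix $|x|<2$, so that $|y(x)|<2$. Continue $y$ along $x+it$, $t\ge0$, by solving $\partial_tW=if(x+it,W)$. As in Section A.1 this continuation is holomorphic, because $\partial_xW-f$ solves a homogeneous linear equation and vanishes at $t=0$. Put
$$\phi=\operatorname{Re}y(x+it)-y(x),\qquad V=\nu t+|\operatorname{Im}y(x+it)|.$$
As long as $|\phi|\le\pi/2$, (9) gives $\dot\phi^2+(\dot V-\nu)^2\le\cosh^2V$ for almost every $t$. Define
$$\Phi(\phi,V)=\arccos\frac{\cos\phi}{\cosh V}\quad(\nu=0),\qquad\Phi(\phi,V)=\frac{\cosh V-\cos\phi}{\sinh V}\quad(\nu=1).$$
Direct differentiation gives $\nu\,\partial_V\Phi+|\nabla\Phi|\cosh V=1$ wherever $\Phi>0$. Also $\Phi\to0$ as $t\downarrow0$; for $\nu=1$ this follows from $V\ge t$ and $\phi,V=O(t)$. Hence $\Phi\le t$ along the path.

Since $\Phi(\pm\pi/2,V)\ge R$, we have $|\phi|<\pi/2$ for $t<R$. Moreover,
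$$\tau(V):=\int_0^V\frac{ds}{\nu+\cosh s}=\Phi(0,V)\le\Phi(\phi,V)\le t.$$
As $\tau(\infty)=R$, it follows that $R-t\le R-\tau(V)\le2e^{-V}$. These bounds, with conjugation for $t<0$, prove the first assertion.

Now suppose that the radius of convergence is $R$. The only possible singular points on $|z|=R$ are $\pm iR$, so $V(t)$ is unbounded for $x=0$. The function $t-\tau(V(t))$ is nonnegative and nondecreasing, and it has lower limit $0$ as $t\uparrow R$. It therefore vanishes identically, and $\dot V=\nu+\cosh V$.

After a reflection, this means that $\operatorname{Im}y(it)>0$ and $\operatorname{Re}f(it,y(it))=\cosh V$ for $0<t<R$. By (9), $\operatorname{Im}f(it,y(it))=0$, and so $\operatorname{Re}y(it)=0$. Thus $H_0(it,y(it))=0$, which gives $f=\cos(\nu x+y)$. $\square$

For $\kappa>0$, let $\mathcal D_0$ be the disc $|\zeta|\le R+\kappa$ cut along the segments $\pm i[R,R+\kappa]$. We remove the points $\pm iR$ and regard the two edges of each cut as distinct. Then $U$ is single-valued on $\mathcal D_0$. Let $d=d(\zeta)$ be the distance from $\zeta$ to $\{iR,-iR\}$.

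**Lemma A.2.** *There is a universal $\kappa\in(0,\frac14)$ with the following property. Suppose that $f\in\mathcal F$, $|\theta|\le\kappa$ and $H_\theta(i,i)=i\Delta$ with $\Delta>0$. Put*
$$h(z,w)=f(z,w)-\cos(\nu z+w+\theta),\qquad P(z,\zeta)=\frac{h(z,\,U(\zeta)-\nu z-\theta)}{U'(\zeta)}.$$

*(i) On each compact subset of $\Omega^2$, $\operatorname{Im}H_\theta/\Delta$ has a positive lower bound that depends only on the subset.*

*(ii) We have $|P(z,\zeta)|\le C\Delta\,d(\zeta)^{-1/2}$ for $\zeta\in\mathcal D_0$ and $|z-\zeta|\le\kappa$.*

**Proof.** Let $\ell$ be the sum of the hyperbolic distances in $\Omega$ from $i$ to $z$ and from $i$ to $w$. The Schwarz–Pick lemma, applied in each variable, gives
$$\Delta e^{-\ell}\le\operatorname{Im}H_\theta(z,w)\le|H_\theta(z,w)|\le\Delta e^{\ell}.$$
This proves (i).

The hyperbolic density of $\Omega$ is at most $2/\operatorname{dist}(\cdot,\partial\Omega)$. To reach a point above height $1$, travel from $i$ along the imaginary axis and then horizontally. To reach a point below height $1$, travel horizontally and then down. For $(z,w)\in\Omega^2$ with $|\operatorname{Re}z|,|\operatorname{Re}w|\le5$ and $\operatorname{Im}z\le2$, this yields
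$$|h(z,w)|\le\frac{C\Delta\,e^{\frac32\operatorname{Im}w}}{\min\{1,\operatorname{Im}z\}^2\,\min\{1,\operatorname{Im}w\}^2}.\tag{10}$$

We also need a bound near real points. Let $X\in[-3,3]^2$ and $\mathbf a\in[\frac12,1]^2$. By (10) and conjugation, $|(1-\xi^2)^4h(X+\xi\mathbf a)|\le C\Delta$ on $|\xi|=1$. Hence $|h(X+\xi\mathbf a)|\le C\Delta$ for $|\xi|\le\frac12$.

By Cauchy's estimate, the homogeneous part of degree $j$ in the Taylor series of $h$ at $X$ is bounded by $C\Delta2^j$ on $[\frac12,1]^2$. Bernstein's bound for the growth of a polynomial off an interval, applied in each variable, bounds it by $C^{j+1}\Delta$ on the unit bidisc. Summing over $j$ gives
$$|h|\le C\Delta\quad\text{on a fixed complex neighborhood of }[-3,3]^2.\tag{11}$$

By conjugation, it suffices to prove (ii) for $\operatorname{Im}\zeta\ge0$. Near $iR$, the function $U(\zeta)+i\log(R+i\zeta)$ is holomorphic, and its value at $iR$ is imaginary. Thus
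$$|\operatorname{Re}U|\le\pi+O(d),\qquad\operatorname{Im}U=\log(1/d)+O(1),\qquad|U'|\ge c/d.$$
So (10) gives (ii) in a fixed neighborhood of $iR$.

On the rest of the closed upper half of $|\zeta|\le R$, the points $(\zeta,U(\zeta)-\nu\zeta)$ form a compact set with real parts in $[-3,3]$. They are real if $\zeta$ is real. Otherwise they lie in $\Omega^2$, because $\operatorname{Re}(U'-\nu)>0$ for $|\zeta|<R$. By (10) and (11), $|h|\le C\Delta$ on a fixed neighborhood of this compact set. Taking $\kappa$ small completes the proof. $\square$

#### Main argument

**Proof of Theorem 3.1.** If $f$ is a cosine and $k\ge1$, then $y^{(k+1)}$ is either $0$ or $\pm U^{(k+1)}(\cdot-s)$, and every real $s$ occurs. So the maximum over cosines is $M_{k,\nu}$.

Suppose that the theorem fails. Then along a sequence $k\to\infty$ there are $f=f_k\in\mathcal F$, not cosines, whose solutions satisfy
$$|y^{(k+1)}(0)|\ge M_{k,\nu}.\tag{12}$$
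Below, $k$ is a sufficiently large member of this sequence.

**Step 1: $f$ is close to a cosine.** Passing to a subsequence, $f_k\to f_*\in\mathcal F$. Suppose that the solution for $f_*$ had radius of convergence greater than $R$. By continuous dependence, the solutions for $f_k$ would be holomorphic and uniformly bounded on a fixed disc of radius greater than $R$. Cauchy's estimate would then contradict (12). So by Lemma A.1 we may assume, after a reflection, that $f_*=\cos(\nu x+y)$.

For $f_*$ we have $H_\theta(i,i)=\theta+O(\theta^2)$. By the intermediate value theorem, there are $\theta=\theta_k\to0$ such that, for $f_k$,
$$H_\theta(i,i)=i\Delta,\qquad0\le\Delta=\Delta_k\to0.$$
Since $f_k$ is not a cosine, $\Delta>0$, and Lemma A.2 applies.

**Step 2: a change of time.** Let $\rho=\Delta^{3/2}$ and $\mathcal D=\{\zeta\in\mathcal D_0:d(\zeta)\ge\rho\}$. This is a simply connected region with two keyholes. For $\zeta\in\mathcal D$, Lemma A.2(ii) gives $|P|\le C\Delta^{1/4}$. Let $\zeta_0$ be the real number with $U(\zeta_0)=\theta$, so that $\zeta_0\to0$. Consider the equation
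$$Z'(\zeta)=\frac1{1+P(Z(\zeta),\zeta)},\qquad Z(\zeta_0)=0.\tag{13}$$

Every point of $\mathcal D$ is joined to $\zeta_0$ by a path in $\mathcal D$ with $\int d^{-1/2}|d\zeta|\le C$. By Cauchy's estimate, $|\partial_zP|\le C\Delta d^{-1/2}$ for $|z-\zeta|\le\kappa/2$. Hence the integral form of (13) is a contraction on the functions that are continuous on $\mathcal D$, holomorphic inside, and satisfy $|Z(\zeta)-\zeta|\le\kappa/2$. Its fixed point commutes with conjugation and satisfies
$$|Z'-1|\le C\Delta d^{-1/2},\qquad|Z(\zeta)-\zeta+\zeta_0|\le C\Delta.\tag{14}$$
Any zero of $Z$ lies in $|\zeta|\le\kappa/2$, where $Z$ is injective. So $\zeta_0$ is its only zero.

The function $w=U(\zeta)-\nu Z-\theta$ vanishes at $\zeta_0$, and
$$\frac{dw}{dZ}=U'(1+P)-\nu=\cos U+h(Z,w)=f(Z,w).$$
Thus $\nu Z+y(Z)+\theta=U(\zeta)$ near $\zeta_0$. Let $\Gamma$ be the upper half of the positively oriented boundary of $\mathcal D$. Substituting $z=Z(\zeta)$ in the residue of $(\nu+y'(z))z^{-k-1}$ at $0$ gives
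$$\frac{y^{(k+1)}(0)}{k!}=\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{U'(\zeta)\,d\zeta}{Z(\zeta)^{k+1}}=\frac1\pi\operatorname{Im}\int_\Gamma\frac{U'(\zeta)\,d\zeta}{Z(\zeta)^{k+1}}.\tag{15}$$

**Step 3: the singularity moves outward.** Put $a=Z(i(R-\rho))-i(R-\rho)$. By (14), $a\to0$ and $|\operatorname{Im}a|\le C\Delta$. We claim that
$$|Z(\zeta)-\zeta-a|\le C\Delta\,d^{1/2}\qquad\text{on }\Gamma.\tag{16}$$
For $d\le\kappa$, integrate $Z'-1$ along the imaginary axis to $i(R-d)$ and then along a circle centered at $iR$. For $d>\kappa$, use the second bound in (14).

Since $Z(0)$ is real and $\int_0^{R-\rho}|P|^2\,ds\le C\Delta^2\log(1/\Delta)$ along the imaginary axis,
$$\operatorname{Im}a=\int_0^{R-\rho}\operatorname{Re}\big(Z'(is)-1\big)\,ds=-\int_0^{R-\rho}\operatorname{Re}P(Z(is),is)\,ds+o(\Delta).$$
At $\zeta=is$ we have $U=iV$ with $V\ge(1+\nu)s$, and $\operatorname{Im}Z=(1+o(1))s$ uniformly in $s$. The real parts of $Z$ and $w$ are $o(1)$. Hence $(Z,w)\in\Omega^2$, and by (9),
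$$-\operatorname{Re}P=\frac{\sinh V}{\nu+\cosh V}\,\operatorname{Im}H_\theta(Z,w)\ge0.$$
For $\frac14\le s\le\frac12$ this is at least $c\Delta$, by Lemma A.2(i). Therefore $\operatorname{Im}a\ge2c_1\Delta$ for a universal $c_1>0$. Put $R'=R+c_1\Delta$.

**Step 4: replacing $Z$ by a translation.** Let $\zeta\in\Gamma$, and let $\xi$ lie on the segment from $\zeta+a$ to $Z(\zeta)$. We use (16) on the three parts of $\Gamma$.

- On the cut, $\operatorname{Im}\xi\ge R+d+2c_1\Delta-C\Delta d^{1/2}\ge R'+d/2$.
- On the small circle, $\operatorname{Im}\xi\ge R-\rho+2c_1\Delta-C\Delta\rho^{1/2}\ge R'+\rho/2$, because $\rho=o(\Delta)$.
- On the outer arcs, $|\xi|\ge R'+\kappa/2$.

In all cases $|\xi|\ge R'(1+cd)$. For small complex $\alpha$, define
$$I(\alpha)=\frac1\pi\operatorname{Im}\int_\Gamma\frac{U'(\zeta)\,d\zeta}{(\zeta+\alpha)^{k+1}}.$$
From (15), (16) and $|U'|\le C/d$ we obtain
$$\Big|\frac{y^{(k+1)}(0)}{k!}-I(a)\Big|\le\frac{C\Delta k}{(R')^{k+1}}\int_\Gamma\frac{|d\zeta|}{d^{1/2}(1+cd)^{k+2}}\le\frac{C\Delta\sqrt k}{(R')^{k+1}}.\tag{17}$$
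For the small circle we used $\rho^{1/2}(1+c\rho)^{-k}\le Ck^{-1/2}$.

**Step 5: the main term.** For real $\alpha$ we have $I(\alpha)=U^{(k+1)}(-\alpha)/k!$, so $|I(\alpha)|\le M_{k,\nu}/k!$. For complex $\alpha$, the two edges of the cut cancel and the small circle contributes a residue:
$$I(\alpha)=-2\operatorname{Im}\,(iR+\alpha)^{-k-1}+A(\alpha).$$
The term $A$ comes from the semicircle $|\zeta|=R+\kappa$. For $|\alpha|\le\kappa/2$ it satisfies $|A|\le C(R+\kappa/2)^{-k}$ and $|\nabla A|\le Ck(R+\kappa/2)^{-k}$.

Let $\lambda=1+\operatorname{Im}a/R$ and $a'=\operatorname{Re}a/\lambda$. Then $iR+a=\lambda(iR+a')$, and both $|a-a'|$ and $\lambda-1$ are at most $C\Delta$. Hence
$$|I(a)-\lambda^{-k-1}I(a')|=|A(a)-\lambda^{-k-1}A(a')|\le C\Delta k\,(R+\kappa/2)^{-k}\le\frac{C\Delta}{(R')^{k+1}}.$$
Combine this with (17), $\lambda\ge R'/R$ and $M_{k,\nu}\ge c\,k!\,R^{-k-1}$. The result is
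$$|y^{(k+1)}(0)|\le M_{k,\nu}\Big(\frac R{R'}\Big)^{k+1}\big(1+C\Delta\sqrt k\big)\le M_{k,\nu}\,\frac{1+C\Delta\sqrt k}{1+c\Delta k}.$$
For large $k$ the right-hand side is less than $M_{k,\nu}$, which contradicts (12). $\square$

### A.5 Theorem 3.2

**Proof.** Cosines give the lower bound. For the upper bound, put $m=\beta+1$ and let $f\in\mathcal F_{m,\nu}$. By choosing $k_1\ge k_0$ large, we may assume that $m$ is large. Let $F$ be the Taylor polynomial of $f$ of degree $m$ at the origin. Its solution $y_F$ has the same derivatives at $0$ as $y$ up to order $m+1$.

**Step 1: approximation by a member of $\mathcal F_{\infty,\nu}$.** Put $L=6\pi$, and fix $\gamma\in(0,\log2)$ with $e^{Le^\gamma}-e^L\le\frac12$. Let $n=\lfloor m/2\rfloor$ and $\delta_j=\min\{1,e^{\gamma(j-n)}\}$. Define
$$\tilde f(X)=\sum_{[p]<n}(1-\delta_{[p]})\,D^pf(0)\,\frac{X^p}{p!}.$$
Let $[p]=j<n$ and $X\in[-3\pi,3\pi]^2$. Since $m-j\ge m/2$, Taylor's theorem gives, for large $m$,
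$$|D^pF(X)|\le1+\frac{2L^{m-j}}{(m-j)!}\le1+\frac{\delta_0}2\le1+\frac{\delta_j}2.$$
Comparing coefficients gives
$$|D^p\tilde f(X)-(1-\delta_j)D^pF(X)|\le\sum_{l\ge0}\delta_j(e^{\gamma l}-1)\frac{L^l}{l!}\le\frac{\delta_j}2.$$
Thus $|D^p\tilde f(X)|\le(1-\delta_j)(1+\delta_j/2)+\delta_j/2\le1$. Derivatives of order at least $n$ vanish, so $\tilde f\in\mathcal F_{\infty,\nu}$. On $\mathbb C^2$ we also have
$$|F-\tilde f|\le e^{-\gamma n}e^{2(|z|+|w|)},\qquad|\partial_wF|\le e^{|z|+|w|}.$$

**Step 2: comparison of the solutions.** Let $\tilde y$ be the solution for $\tilde f$. By Lemma A.1, $e^{|\tilde y(z)|}\le C/(R-|z|)$ for $|z|<R$. Follow a ray from $0$ with $r=|z|\le R(1-1/m)$, and put $\eta(r)=|y_F-\tilde y|$. As long as $\eta\le1$,
$$\eta'(r)\le\frac{C}{R-r}\,\eta(r)+Cm^2e^{-\gamma n}\qquad\text{for almost every }r.$$
Gronwall's inequality gives $\eta\le Cm^Ce^{-\gamma n}$, which is less than $1$. So $y_F$ is holomorphic on the whole disc $|z|\le R(1-1/m)$, and this bound holds there. For $k_1\le k\le m$, Cauchy's estimate yields
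$$|y^{(k+1)}(0)-\tilde y^{(k+1)}(0)|\le C\,(k+1)!\,R^{-k-1}m^Ce^{-\gamma n}\le e^{-c\beta}M_{k,\nu}.$$
Finally, $|\tilde y^{(k+1)}(0)|\le M_{k,\nu}$ by Theorem 3.1. $\square$

## B Supporting lemmas and proofs

**Lemma B.1** (local Duffin–Schaeffer inequalities). *Let $g\in\mathcal S_\infty([u-\pi,u+\pi])$ and $V>0$. For every real $\psi$,*
$$\operatorname{Im}\frac{g(u+iV)-\cos(\psi+iV)}{\sin(\psi+iV)}\ge0.\tag{18}$$
*Moreover, $|g(u+iV)|\le\cosh V$ and $g(u)^2+g'(u)^2\le1$.*

**Proof.** Translate $g$ so that $u=\psi$. Choose an integer $n$ with $\psi\in[n\pi,(n+1)\pi]$. For $s$ in this interval and $v>0$, Taylor expansion at $s$ gives $|g(s+iv)|\le e^v$ and $|\operatorname{Re}g(s+iv)|\le\cosh v$.

Consider $H=(g-\cos)/\sin$ on the vertical half-strip above the interval. It is real on the base and bounded for $v\ge1$. On the sides, where $j\in\{n,n+1\}$,
$$\operatorname{Im}H(j\pi+iv)=\frac{\cosh v-(-1)^j\operatorname{Re}g(j\pi+iv)}{\sinh v}\ge0.$$
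At the corner $j\pi$, the function $H$ has at most a simple pole, with residue $(-1)^jg(j\pi)-1\le0$. So $\liminf\operatorname{Im}H\ge0$ there too. The Phragmén–Lindelöf principle gives $\operatorname{Im}H\ge0$ on the half-strip, which proves (18).

Written out, (18) says that
$$\frac{\operatorname{Re}g(u+iV)}{\cosh V}\cos\psi-\frac{\operatorname{Im}g(u+iV)}{\sinh V}\sin\psi\le1.$$
Since $\psi$ is arbitrary, the squares of the two fractions sum to at most $1$. This gives $|g(u+iV)|\le\cosh V$. Letting $V\downarrow0$ gives the last assertion. $\square$

**Lemma B.2** (odd derivatives of $\operatorname{sech}$). *Let $k\ne3$ be odd. For a suitable sign in $g=\pm\operatorname{sech}^{(k)}$ there is $s_k>0$ such that*
$$g(s)\cosh(s-s_k)<g(s_k)\qquad\text{for all }s\ne s_k.\tag{19}$$
*In particular, $g(s_k)=M_k$, since $g$ is odd.*

**Proof.** Put $q=\tanh s$. By Rolle's theorem, all $k$ zeros of $Q_k$ are real. Let $J\subset(0,\infty)$ be a component of $\{g>0\}$, to be specified in each case. On $J$, $\log g$ is strictly concave in $q$. So $g$ has exactly one critical point $s_k$ in $J$, and it is a maximum. The function
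$$g(s)\cosh(s-s_k)=\pm Q_k(q)\,(\cosh s_k-q\sinh s_k)$$
is also strictly log-concave in $q$ on $J$, and it has a critical point at $s_k$. This proves (19) on $J$. It remains to treat $s\notin J$.

**The case $k=1$.** Take $g=\tanh s\operatorname{sech}s$ and $J=(0,\infty)$. Then $g\le0$ off $J$.

**The case $k=5$.** Take $g=Q_5(q)\operatorname{sech}s$, where $Q_5(q)=q\,[120(q^2-\frac34)^2-\frac{13}2]$. Let $J$ be the component with left endpoint $0$. The bracket is positive for $q^2\le\frac12$, and it lies in $[-\frac{13}2,1]$ for $\frac12\le q^2\le1$. So $Q_5\le\frac{13}2$ off $J$.

We have $g>13$ at $q=\frac13$ and $g<6$ at $q=\frac35$. Hence $g(s_5)>13$ and $\tanh s_5<\frac35$, that is, $e^{s_5}<2$. Since $\cosh(s-s_5)\le e^{s_5}\cosh s$, the left side of (19) is at most $13$ off $J$.

**The case $k\ge7$.** Let $n=k+1$, $\omega=\pi/(2n)$ and $\epsilon=\epsilon_n\le1.1\cdot3^{-n}$. By (7), after choosing the sign and dividing by a positive constant,
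$$|g(s)-\cos^n\vartheta\,\sin n\vartheta|\le\epsilon,\qquad s=\tfrac\pi2\tan\vartheta.$$
The main term is log-concave on $(0,2\omega)$. Its value at $\omega$ is $\cos^n\omega\ge1-\pi^2/(8n)>0.84$. So the set of $\vartheta\in(0,2\omega)$ where it exceeds $\epsilon$ is an interval containing $\omega$, on which $g>0$. Let $J$ be the component that contains this interval. Then
$$g(s_k)\ge\cos^n\omega-\epsilon>0.8.$$
By (7) with $k+1$ in place of $k$, the derivative $g'$ at $\vartheta=\omega$ is a positive multiple of a number at most $-\cos^{n+1}\omega\sin\omega+\epsilon<0$. Hence $0<s_k<\frac\pi2\tan\omega$, and in particular $e^{s_k}<1.4$.

Let $s\notin J$ and put $\sigma=|\tan\vartheta|$. There are three ranges.

(a) If $\sigma\le\tan2\omega$, then $g(s)\le2\epsilon$ and $\cosh(s-s_k)<2$, so (19) holds.

(b) If $\tan2\omega\le\sigma\le2$, then $s_k\le|s|/2$, so
$$\cosh(s-s_k)\le\cosh(3\pi\sigma/4)\le(1+\sigma^2)^3.$$
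For the last inequality, compare the Taylor terms up to $\sigma^4$, and bound the remaining terms by $(\sigma/2)^6\cosh(3\pi/2)\le\sigma^6$. The left side of (19) is thus at most $(1+\sigma^2)^{3-n/2}+\epsilon(1+\sigma^2)^3$. This is convex in $\sigma^2$, so it suffices to check the endpoints. At $\sigma=2$ it is less than $\frac14$. At $\sigma=\tan2\omega$ it is at most $\cos^{n-6}2\omega+2\epsilon$. Since $n-6\ge n/4$,
$$\cos^{n-6}2\omega\le\cos^{n/4}2\omega=\cos^n\omega\,(1-\tan^4\omega)^{n/4}\le\cos^n\omega-0.84\,\omega^4<\cos^n\omega-3\epsilon.$$
So (19) holds in this range.

(c) If $\sigma\ge2$, then $|s|\ge\pi$. Apply Cauchy's estimate on the circle of radius $5\pi/6$ about $s$, using $|\cosh z|\ge|\sinh\operatorname{Re}z|$. In our normalization it gives
$$|g(s)|\le\frac{\pi}{4}\cdot\frac{(3/5)^k}{\sinh(|s|-5\pi/6)}.$$
Therefore
$$g(s)\cosh(s-s_k)\le\frac\pi4\Big(\frac35\Big)^7\cdot1.4\cdot\frac{\cosh\pi}{\sinh(\pi/6)}<0.7<g(s_k).\qquad\square$$
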